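# Mean and Variance Shifts Identify Interventional Distributions in Confounded DAGs with Heterogeneous Effects and Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedasticity can identify a causal directed acyclic graph (DAG) under hidden confounding when effects are linear and the same for every individual. We remove both restrictions. Hidden confounders of arbitrary dimension may interact with all causes, subject to growth and moment conditions. Auxiliary variables, independent of the confounders, act on every node through the mean and variance of an independent noise term with an analytic, light-tailed density. The graph, mechanisms, noise densities, instrument effects and monotone measurement scales are all unknown. If the $p$ means and $p$ variances satisfy no local analytic relation, for example if their Jacobian has rank $2p$, we prove that the observed distribution determines every interventional distribution. It also determines every edge with a population-level direct effect. Rank $2p-1$ is insufficient. For Gaussian noise, known scales, bounded mechanisms, and means and variances affine in $2p$ continuous auxiliary variables, we estimate the outcomes of randomized interventions at rate $n^{-1/2+o(1)}$. In contrast, in a Gaussian model with a known graph and a bounded, valid, homoscedastic instrument, no estimator is uniformly faster than $n^{-1/4-o(1)}$.

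## 1 Introduction

A causal graph is usually learned in order to predict the results of interventions. Hidden confounding obstructs both tasks. Instrumental variables (IVs) are the standard remedy, but candidate instruments such as genetic variants often affect many variables directly.

Zou, Li and Lin (2026) showed that invalid instruments still identify a DAG if they change the error variances in sufficiently different ways. Their model is linear with constant coefficients, and they ask about nonlinear relations and the information in higher moments. Their justification for heteroscedasticity raises a further question. They attribute it to hidden factors that modify the effects of genetic variants. Hidden factors may equally modify the effects of the primary variables on one another. There is then no constant coefficient to estimate, and no residual that can be computed from the data. We show that the outcomes of all interventions can nevertheless be identified.

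### 1.1 Related work

Identification through heteroscedasticity was developed by Rigobon (2003) and Lewbel (2012), and for Mendelian randomization by Tchetgen Tchetgen et al. (2021). Rothenhäusler et al. (2015) identify linear confounded networks from changes in covariance. Kolesár and Plagborg-Møller (2025) show that this approach is fragile. Under nonlinearity, the usual estimand can have the wrong sign, and a nonparametric version of the assumptions leaves very wide identified sets.

Nonlinear graphs can be identified from changes in noise across environments (Montagna, 2025; Montagna and Locatello, 2026) or from heteroscedastic errors (Xia et al., 2026). These results exclude hidden confounding. Berry and Haile (2018) allow dependent errors, but require known exclusion restrictions and one recoverable error per equation. Heterogeneous effects are identified by Imbens and Newey (2009) using a valid instrument, and by Liu et al. (2026) using an invalid instrument and a multiplicative treatment model. Both take the causal direction as known.

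Several of our tools have precedents. The rank condition resembles the variability conditions of nonlinear independent component analysis (Hyvärinen et al., 2019). Extrapolating an instrument is related to identification at infinity (Heckman, 1990). Noise is treated as randomization by Eckles et al. (2025), and a noise variance is extrapolated by Cook and Stefanski (1994). For polynomial extrapolation of analytic functions, see Demanet and Townsend (2019). One step of our proof adapts a standard calculation for maps that preserve the heat equation (Shimomura, 2000).

### 1.2 Our contributions

First, we characterize observational equivalence in a nonparametric model with location–scale instrument effects. Under the regularity and variation conditions of Section 3.1, two models generate the same data if and only if they agree on all single-world counterfactual distributions (Theorem 1). These include all interventional distributions. Neither the causal order nor the validity of any observed instrument is assumed.

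Second, for Gaussian noise and known scales, we show that conditional moments of order at most four locate the valid combinations of the invalid instruments (Proposition 4).

Third, when in addition the mechanisms are bounded and the instrument effects are affine, we construct an estimator with error $n^{-1/2+o(1)}$ (Theorem 2). We prove a lower bound of $n^{-1/4-o(1)}$ for the corresponding problem with a bounded, valid, homoscedastic instrument (Theorem 3). Thus heteroscedasticity can improve the rate even where it is not needed for identification.

Our assumptions are not nested with those of Zou et al. (2026). They need only moment restrictions and $p$ directions of variation, and they allow discrete instruments. We need independence and richer variation.

### 1.3 Organization

Section 2 gives the model, Section 3 the identification theory, and Section 4 the estimator and its guarantees. Section 5 discusses limitations. All proofs are in the Supplement.

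We write $z_A$ and $z_{-A}$ for the coordinates of $z$ inside and outside a set $A$, $\partial_u$ for the derivative in direction $u$, and $y^\gamma=\prod_j y_j^{\gamma_j}$. The positive constants $c$ and $C$ may change from line to line.

## 2 Causal graphical model

We observe primary variables $Y\in\mathbb R^p$ and auxiliary variables $X$ with support $\mathcal X\subseteq\mathbb R^q$. Let $Z_j=h_j(Y_j)$, where $h_j$ is an unknown increasing bijection of $\mathbb R$. The structural equations are

$$Z_j=f_j(Z,U)+S_j,\qquad S_j=g_j(X)+\sqrt{v_j(X)}\,\xi_j,\qquad j=1,\dots,p.\tag{1}$$

Here $f_j(z,U)$ depends on $z$ only through the parents of $j$ in an unknown DAG with edge set $\mathcal E$. The confounder $U$ takes values in an arbitrary measurable space. The variables $X,U,\xi_1,\dots,\xi_p$ are mutually independent. The functions $g_j$ and $v_j>0$ are continuous.

Each individual has response functions $f_1(\cdot,U),\dots,f_p(\cdot,U)$, and these may be arbitrarily dependent. Every coordinate of $X$ may affect every equation. The substantive restriction is that $X$ acts only through $S$, and so does not interact with $U$ within an equation. We leave $h_j$ unknown because heteroscedasticity depends on the scale of measurement.

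For $A\subseteq\{1,\dots,p\}$ and $a\in\mathbb R^A$, define $Y^a$ recursively by

$$h_j(Y^a_j)=f_j\{h(a,Y^a_{-A}),U\}+S_j,\qquad j=1,\dots,p.$$

Then $Y^a_{-A}$ is the outcome of the intervention $\mathrm{do}(Y_A=a)$. The vector $Y^a_A$ records the natural values of the treated variables before they are overwritten. Following Richardson and Robins (2013), we call the laws of $Y^a$ given $X=x$, over all $A$, $a$ and $x\in\mathcal X$, the *single-world distributions*. They determine average effects, differences of outcome quantiles, and effects of treatment on the treated.

Call an edge $(i,j)$ *effective* if the law of $f_j(z,U)$ depends on $z_i$. Let $\mathcal E^\circ\subseteq\mathcal E$ be the set of effective edges. The equality $\mathcal E^\circ=\mathcal E$ is a causal minimality condition.

## 3 Causal identification theory

Section 3.1 states the main result. Section 3.2 identifies the action of the auxiliary variables, and Section 3.3 uses it to recover causal effects and directions.

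### 3.1 Identification conditions and main results

**Assumption 1 (Regularity).**

(i) There are $\nu\ge0$ and a variable $L(U)$ with all moments finite such that, for all $j,z,z'$,

$$|f_j(0,U)|\le L(U),\qquad |f_j(z,U)-f_j(z',U)|\le L(U)(1+|z|+|z'|)^\nu|z-z'|.$$

(ii) Each $\xi_j$ has mean zero, variance one and a positive density $k_j$. For some $\delta>0$, $k_j$ extends holomorphically to $\{\zeta:|\operatorname{Im}\zeta|<\delta(1+|\operatorname{Re}\zeta|)\}$, and there $|k_j(\zeta)|\le\delta^{-1}e^{-\delta|\zeta|}$.

The densities $k_j$ are unknown and may differ between nodes. Normal and logistic densities and finite normal mixtures satisfy (ii) after standardization. Any further error whose law is unaffected by $X$ can be included in $U$, and need not have a density.

Write $\theta_j=(g_j,v_j)$ and $\theta=(g,v)\in\Theta=\mathbb R^p\times(0,\infty)^p$.

**Assumption 2 (Variation).** There is $x_0\in\mathcal X$ with the following property. If a function is real analytic on a ball around $\theta(x_0)$ and vanishes at $\theta(x)$ for all $x\in\mathcal X$ near $x_0$, then it is identically zero.

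The main sufficient condition is that $\theta(\cdot)$ is continuously differentiable with Jacobian of rank $2p$ at one interior point of $\mathcal X$. The range of $X$ may be arbitrarily small.

**Theorem 1.** *Consider two models of the form (1) that satisfy Assumption 1 and have the same law of $X$. Suppose that one of them satisfies Assumption 2. They generate the same law of $(X,Y)$ if and only if all their single-world distributions coincide. In particular, every interventional distribution and the edge set $\mathcal E^\circ$ are identifiable.*

The two models may have different causal orders, scales, noise densities and confounder spaces. The theorem is exhaustive: under its assumptions, a quantity is identifiable exactly when the single-world distributions determine it.

**Example 1.** Let $X$ have a positive density on a box in $(0,\infty)^q$ with $q\ge2p$, and let

$$Y_j=\sum_iV_{ij}(U)Y_i+c_j(U)+W_j^TX+X_j\xi_j.$$

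This is a random-coefficient version of the model of Zou et al. (2026). Suppose that the coefficients have all moments, that Assumption 1(ii) holds, and that the last $q-p$ rows of $W$ have rank $p$. Then Theorem 1 applies, even if no entry of $W$ is zero. When all nodes except $j$ are set to $ta$, we have $Y_j^{ta}/t\to\sum_iV_{ij}a_i$ as $t\to\infty$. Hence the whole distribution of each column of $V$ is identified.

Both kinds of variation are needed.

**Proposition 1.** *For $p\ge2$, Assumption 2 cannot be replaced by the condition that the Jacobian of $\theta$ has rank $2p-1$, even with Gaussian noise and known scales.*

*(a) If one variance is constant, a causal effect and the presence of its edge can be unidentified.*

*(b) If one mean is constant, the single-world distributions can be unidentified.*

Part (b) is in the spirit of Kolesár and Plagborg-Møller (2025). It shows that the mean effects of invalid instruments, usually regarded as a nuisance, contribute to identification.

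### 3.2 Identification of the instrument effects

For every $\theta\in\Theta$, whether or not $X$ attains it, let

$$K_\theta(s)=\prod_jv_j^{-1/2}k_j\{(s_j-g_j)/\sqrt{v_j}\}.$$

Let $T$ be the Markov kernel that sends $s$ to the law of $Y$ when $S=s$, and put $P_\theta=TK_\theta$. The data reveal $P_{\theta(x)}$ for $x\in\mathcal X$, but both $T$ and $\theta(\cdot)$ are unknown.

Although $S$ cannot be recovered from $Y$, acyclicity makes $T$ injective on distributions.

**Lemma 1.** *Let $\rho$ be a signed measure on $\mathbb R^p$ with $\int e^{c|s|}\,d|\rho|<\infty$ for some $c>0$. If $T\rho=0$, then $\rho=0$.*

Consequently, linear relations among the $P_\theta$ are inherited by the noise distributions of every model that fits the data. This leads to the central step of the theory. Tildes denote the second model in Theorem 1.

**Proposition 2.** *Under the conditions of Theorem 1, suppose that the two laws of $(X,Y)$ agree. After an affine change of each $\tilde h_j$ and a transfer of constants between $\tilde f_j$ and $\tilde g_j$,*

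$$\tilde h_j=h_j,\qquad\tilde k_j=k_j,\qquad\tilde g_j(x)=g_j(x),\qquad\tilde v_j(x)=v_j(x)+e_j\quad(x\in\mathcal X).$$

*The constant $e_j$ is zero unless $k_j$ is Gaussian. Moreover, $P_{g,v}=\tilde P_{g,v+e}$ for all $g\in\mathbb R^p$ whenever $v$ and $v+e$ have positive entries.*

The constants $e_j$ arise because a fixed amount of Gaussian noise can be assigned either to $S_j$ or to $U$.

### 3.3 Identification of causal effects and directions

Let $p_{g,v}$ be the continuous density of $Z$ under $P_{g,v}$.

**Proposition 3.** *Under Assumption 1, the density of $h(Y^a)$ given $X=x$ is*

$$z\longmapsto p_{\,g(x)+\bar z-z,\;v(x)}(\bar z),\qquad\text{where }\bar z=(h_A(a),z_{-A}).\tag{2}$$

Thus a counterfactual density is an observational density at a shifted value of the instrument effects. Formula (2) does not involve the graph. The effective parents of $j$ are found afterwards by intervening on all the other nodes.

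## 4 Estimation methodology

Throughout this section, each $h_j$ is the identity and each $\xi_j$ is standard normal.

### 4.1 Learning valid instrument directions

Let $m(x)$ be the vector of moments $E(Y^\gamma\mid X=x)$ with $1\le|\gamma|\le4$.

**Proposition 4.** *Suppose that Assumption 1 holds and that $\theta$ is twice continuously differentiable near an interior point $x$ of $\mathcal X$. The Jacobians of $m$ and $\theta$ at $x$ have the same rank. If this rank is $2p$, then*

$$\partial_u^2m(x)\in\operatorname{span}\{\partial_{x_1}m(x),\dots,\partial_{x_q}m(x)\}$$

*if and only if $\partial_uv(x)=0$ and $\partial_ug(x)$ has at most one nonzero entry.*

The rank condition can therefore be checked from the observed law. The span criterion selects exactly the directions of $X$ that, to first order, shift at most one equation and change no variance. Zou et al. (2026) use a span criterion on second moments to find leaves. Here a criterion on fourth moments finds valid instruments.

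For estimation, fix $p$, $q=2p$ and $C_0>1$. Let $\mathcal M$ be the class of models satisfying Assumption 1 and the following conditions:

- The support of $X$ is $[-1,1]^q$, and its density lies between $1/C_0$ and $C_0$.
- We have $\theta(x)=\theta(0)+Jx$ with $\|J^{-1}\|\le C_0$.
- We have $|f_j|\le C_0$, $|g_j|\le C_0$ and $1/C_0\le v_j\le C_0$.

The graph, the mechanisms, the law of $U$, the matrix $J$ and the value $\theta(0)$ are unknown.

For directions $u_j,w_j\in\mathbb R^q$, $j=1,\dots,p$, let $\Gamma_{ij}=\partial_{u_i}E(Y_j\mid X=x)|_{x=0}$ and define

$$G(u,w)=\Big(\{\partial_{w_j}m(0)-\tfrac12\partial^2_{u_j}m(0)\}_{j},\ \{\Gamma_{jj}-1\}_{j},\ \det\Gamma-1\Big).\tag{3}$$

We will show that $G$ has a unique zero. At that zero, $u_j$ moves only $g_j$ and $w_j$ moves only $v_j$, both at unit speed.

### 4.2 Estimating causal effects and directions

Let $\kappa$ be a bounded, compactly supported density on $\mathbb R^A$. Let $\phi$ be a bounded measurable function with values in a separable Hilbert space. Our target is

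$$\psi=\int E\{\phi(a,Y^a_{-A})\mid X=0\}\,\kappa(a)\,da.$$

This is the mean of $\phi$ in an experiment that draws $Y_A$ from $\kappa$.

As the noise variances in $A$ tend to infinity, $Y_A$ behaves as if it were randomized. We therefore extrapolate in the noise precisions to zero. Put $\ell_n=\log n/\log\log n$, $N=\lceil4\ell_n\rceil$ and $\delta=1/(4pC_0^2)$.

**Algorithm 1.** The input is $n$ independent observations of $(X,Y)$.

1. Regress the monomials $Y^\gamma$ and $\kappa(Y_A)\phi(Y)$ by least squares on polynomials in $X$ of degree at most $\lceil\log^2n\rceil$ in each coordinate. Call the fits $\hat m$ and $\hat r$.
2. Form $\hat G$ from $\hat m$ as in (3). Let $(\hat u,\hat w)$ minimize $|\hat G|$ subject to $|u_j|,|w_j|\le C_0$.
3. Let $\hat v_j$ be the maximum of $Y_j^2/\log n$ over the $\lceil\sqrt n\rceil$ observations with $X$ nearest to zero.
4. On the grid $\tau\in\{1-\delta l/N:l=0,\dots,N\}^A$, compute
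$$\hat R(\tau)=\hat r\Big\{\sum_{j\in A}\hat v_j(\tau_j^{-1}-1)\hat w_j\Big\}\prod_{j\in A}(2\pi\hat v_j/\tau_j)^{1/2}.$$
5. Interpolate $\hat R$ by a polynomial of degree at most $N$ in each coordinate. Return its value $\hat\psi$ at $\tau=0$.

To learn the parents of $j$, take $A=\{1,\dots,p\}\setminus\{j\}$ and let $\kappa$ be uniform on $[-R_0,R_0]^A$. Apply Algorithm 1 to estimate the characteristic functions of $Y$, $Y_i$ and $Y_{-i}$ in this experiment, as elements of $L^2$ of a standard Gaussian measure. Put $(i,j)$ in $\hat{\mathcal E}$ if the first estimate differs from the product of the other two by more than $n^{-1/4}$ in norm.

### 4.3 Theoretical guarantees

**Theorem 2 (Nearly parametric rate).** *There is a constant $C$ such that, uniformly over $\mathcal M$,*

$$\|\hat\psi-\psi\|=O_p\big(n^{-1/2}e^{C\ell_n}\big).$$

**Corollary 1 (Consistent causal discovery).** *Fix a model in $\mathcal M$. Suppose that, for each $(i,j)\in\mathcal E^\circ$, the law of $f_j(z,U)$ depends on $z_i$ within $[-R_0,R_0]^p$. Then $P(\hat{\mathcal E}=\mathcal E^\circ)\to1$.*

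For comparison, consider a classical design with a known direction and a valid instrument:

$$Y_1=U_1+X+\xi_1,\qquad Y_2=f(Y_1,U_1,U_2)+\xi_2.\tag{4}$$

Here $X$, $U_1$ and $U_2$ are independent and uniform on $[-1,1]$, $[-3,3]$ and $[0,1]$. Only $f$ is unknown. It is bounded by one and Lipschitz in its first argument. Take $A=\{1\}$, $\kappa$ uniform on $[-1,1]$, and $\phi(y)=1\{y_2>0\}$.

**Theorem 3 (Lower bound without heteroscedasticity).** *In model (4), there is a constant $C$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_f\ P\big(|\hat\psi-\psi|\ge n^{-1/4}e^{-C\ell_n}\big)\ge\tfrac12.$$

## 5 Discussion

In model (1), identification through heteroscedasticity requires neither linearity nor constant effects. Under Assumptions 1 and 2, mean and variance shifts together determine the distribution of outcomes under every intervention on the primary variables.

Three limitations remain. Assumption 2 excludes auxiliary variables with finite support. The model excludes interactions between $X$ and $U$ within an equation. Finally, Theorem 1 relies on analytic continuation, whose stability we have established only on $\mathcal M$. Even there, the constants grow with $p$, and we make no claim about performance in moderate samples.

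# Supplement

## S1 Proofs for Section 3

### S1.1 Proof of Lemma 1

Label the nodes in a causal order and induct on $p$. For $p=0$, a signed measure is just its total mass, and the claim is trivial.

Suppose that $\rho\ne0$ and $T\rho=0$. Define measures on $\mathbb R^{p-1}$ by $\rho_r(B)=\int_{B\times\mathbb R}s_p^r\,d\rho$. Each has an exponential moment. They cannot all vanish, because the measures $\rho(B\times\cdot)$ are determined by their moments. Let $r$ be the least index with $\rho_r\ne0$.

Let $Z(s,U)$ solve (1) when $S=s$. For bounded $\phi$, put

$$F_t(s_{<p})=E\big[\phi\{Z_{<p}(s,U)\}\,e^{\mathrm itf_p(Z(s,U),U)}\big].$$

Since $T\rho=0$, we have $\int F_te^{\mathrm its_p}\,d\rho=0$. By minimality of $r$, for $t\ne0$,

$$\int F_t(s_{<p})\,\frac{r!}{(\mathrm it)^r}\Big\{e^{\mathrm its_p}-\sum_{l<r}\frac{(\mathrm its_p)^l}{l!}\Big\}\,d\rho=0.$$

The integrand is bounded by $\|\phi\|_\infty|s_p|^r$. Letting $t\to0$ gives $\int F_0\,d\rho_r=0$. Thus the kernel of the first $p-1$ equations annihilates $\rho_r$. The induction hypothesis gives $\rho_r=0$, a contradiction. ∎

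### S1.2 Preliminary lemmas

By induction along a causal order, $Z(\cdot,U)$ satisfies the bounds of Assumption 1(i) with larger $L$ and $\nu$.

By Assumption 1(ii), each point of $\Theta$ has a complex neighborhood on which $K_\theta(s)$ is holomorphic in $\theta$ and bounded by $Ce^{-c|s|}$. Cauchy's estimate gives bounds of the same form for its derivatives. Hence, for measurable $F$ of polynomial growth, $\theta\mapsto E_\theta F(S)$ is real analytic on $\Theta$ and may be differentiated under the integral.

Let $\mathcal H$ be the space of such functions with $F$ continuous. For these, $E_{g,v}F(S)\to F(g)$ as $v\to0$. We also say that a function on an open subset of $\Theta$ lies in $\mathcal H$ if it is the restriction of a member.

**Lemma 2.** *If $E_\theta F_1$ and $E_\theta F_2$ lie in $\mathcal H$, and their product lies in $\mathcal H$ on some open set, then $\operatorname{cov}_\theta\{F_1(S),F_2(S)\}=0$ for all $\theta\in\Theta$.*

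*Proof.* The identity $E_\theta F_1\,E_\theta F_2=E_\theta F_3$ extends to $\Theta$ by analyticity. Letting $v\to0$ gives $F_3=F_1F_2$. ∎

**Lemma 3.** *At each $\theta$, no nonzero directional derivative annihilates $P_\theta\phi$ for all bounded $\phi$.*

*Proof.* By Lemma 1, such a derivative would annihilate $K_\theta$. It would then annihilate the means and variances of $S$, which are the coordinates of $\theta$. ∎

**Lemma 4.** *Under the conditions of Proposition 2, with the first model satisfying Assumption 2, there are an open box $\mathcal B\subset\Theta$ and an analytic map $\Psi:\mathcal B\to\Theta$ with invertible Jacobian such that $P_\theta=\tilde P_{\Psi(\theta)}$ on $\mathcal B$.*

*Proof.* By continuity, $P_{\theta(x)}=\tilde P_{\tilde\theta(x)}$ for every $x\in\mathcal X$. By Lemma 3, there is a vector $\phi$ of $2p$ bounded functions such that $\tilde M(\vartheta)=\tilde P_\vartheta\phi$ has an invertible Jacobian at $\tilde\theta(x_0)$. Using its local analytic inverse, define $\Psi(\theta)=\tilde M^{-1}(P_\theta\phi)$ near $\theta(x_0)$. Then $\tilde\theta(x)=\Psi\{\theta(x)\}$ for $x\in\mathcal X$ near $x_0$.

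For every bounded $\phi'$, the analytic function $P_\theta\phi'-\tilde P_{\Psi(\theta)}\phi'$ vanishes at these points $\theta(x)$. By Assumption 2 it vanishes identically. The Jacobian of $\Psi$ is invertible by Lemma 3 and the chain rule. ∎

### S1.3 Proof of Proposition 2

By symmetry, let the first model satisfy Assumption 2. Label the nodes in a causal order of the *second* model, and write $\Psi(\theta)=(\tilde g,\tilde v)$. We prove by induction on $j$ that, after normalization,

$$\tilde h_j=h_j,\qquad\tilde k_j=k_j,\qquad(\tilde g_j,\tilde v_j)=(g_j,v_j+e_j)\ \text{ on }\mathcal B,\tag{5}$$

with $e_j=0$ unless $k_j$ is Gaussian.

Assume (5) for all $l<j$. We may suppose during this induction step that $e_l=0$ for $l<j$. Indeed, if $e_l\ne0$, take the model with the larger variance and move an independent $N(0,|e_l|)$ summand from its $l$th noise into its confounder. This preserves Assumption 1 and only translates one coordinate of the domain or range of $\Psi$. The variances remain positive there.

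Thus $\tilde S_{<j}$ and $S_{<j}$ have the same law. Abbreviate the random variables $f_j(Z,U)$ and $\tilde f_j(\tilde Z,\tilde U)$ to $f_j$ and $\tilde f_j$. Acyclicity gives two facts:

- $f_j$ is independent of $S_j$, and its law does not depend on $\theta_j$.
- $(\tilde Z_{<j},\tilde f_j)$ is independent of $\tilde S_j$, and its law depends only on $\theta_{<j}$.

**Step 1: the scale.** Fix $\theta_{-j}$. Let $Q_v$ and $\tilde Q_v$ be the quantile functions of $f_j+\sqrt v\,\xi_j$ and $\tilde f_j+\sqrt v\,\tilde\xi_j$. The corresponding densities are smooth and positive. So these functions are diffeomorphisms from $(0,1)$ onto $\mathbb R$ and depend smoothly on $v$. With $\lambda=\tilde h_j\circ h_j^{-1}$,

$$\lambda\{g_j+Q_{v_j}(t)\}=\tilde g_j+\tilde Q_{\tilde v_j}(t).\tag{6}$$

Hence $\lambda$ is smooth and $\lambda'>0$.

The map $\theta_j\mapsto\tilde\theta_j$ has an invertible Jacobian. Otherwise some derivative in $\theta_j$ would annihilate the law of $Y_j$, contrary to Lemma 3 for the one-node model $Z_j=f_j+S_j$. We may therefore use $\tilde\theta_j$ as local coordinates and differentiate (6) in $\tilde g_j$.

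Then fix $v_j$, substitute $z=Q_{v_j}(t)$, and put $\eta=1/\lambda'$. The result is

$$\eta(g+z)=c_1(g)+c_2(g)H(z)$$

for all $z\in\mathbb R$ and all $g$ in an interval, with $c_1,c_2,H$ smooth. Therefore $\eta'(g+z)=c_2(g)H'(z)$.

Suppose that $\eta$ is not constant. Then $c_2$ never vanishes, and differentiating in $g$ shows that $\eta''$ is a constant multiple of $\eta'$. So $\eta(z)=d_0+d_1z$ or $\eta(z)=d_0+d_1e^{d_2z}$, with $d_1,d_2\ne0$. The first form contradicts $\eta>0$. The second makes $\lambda'$ integrable on a half-line, contradicting $\lambda(\mathbb R)=\mathbb R$. Thus $\lambda$ is affine, and we normalize so that $\tilde h_j=h_j$.

**Step 2: the noise density.** Now $f_j+S_j$ and $\tilde f_j+\tilde S_j$ have the same law. So the differences between the cumulants of $\tilde S_j$ and $S_j$ do not depend on $\theta_j$. The first two cumulants give

$$\tilde g_j=g_j+b_1(\theta_{-j}),\qquad\tilde v_j=v_j+b_2(\theta_{-j}),$$

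where $b_1=Ef_j-E\tilde f_j$ and $b_2=\operatorname{var}f_j-\operatorname{var}\tilde f_j$.

Let $c_r$ and $\tilde c_r$ be the $r$th cumulants of $\xi_j$ and $\tilde\xi_j$. For $r\ge3$, the quantity $\tilde c_r(v_j+b_2)^{r/2}-c_rv_j^{r/2}$ is constant in $v_j$. Differentiation gives

$$\tilde c_r(1+b_2/v_j)^{r/2-1}=c_r.$$

If some $c_r\ne0$, this forces $b_2=0$. In all cases $\tilde c_r=c_r$ for every $r$. Both laws have exponential moments, so $\tilde k_j=k_j$. Also $b_2\equiv0$ unless $k_j$ is Gaussian.

It remains to show that $b_1$ and $b_2$ are constant.

**Step 3: earlier nodes.** Let $\phi$ be a bounded continuous function of $Z_{<j}$, and write $\tilde E$ for expectation in the second model at $\Psi(\theta)$. Each $\tilde E(\phi\tilde f_j^r)$ lies in $\mathcal H$ and is represented by a function of $s_{<j}$ alone. Hence

$$\tilde g_j\,\tilde E\phi=E_\theta(\phi Z_j)-\tilde E(\phi\tilde f_j)\in\mathcal H.$$

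Taking $\phi=1$ gives $\tilde g_j=E_\theta F$ for some continuous $F$ of polynomial growth. By Lemma 2, $F(S)$ is uncorrelated with the function of $S_{<j}$ that represents $\tilde E\phi$, for every $\phi$ and every $\theta\in\Theta$. In other words, the kernel of the first $j-1$ equations of the second model annihilates the signed measure

$$\{E_\theta F(s_{<j},S_{\ge j})-E_\theta F\}\,K_{\theta_{<j}}(s_{<j})\,ds_{<j}.$$

By Lemma 1 this measure is zero. So $E_\theta F(s_{<j},S_{\ge j})$ is constant in $s_{<j}$. It follows that $\tilde g_j$ does not depend on $\theta_{<j}$. Letting $v\to0$ shows that $F$ does not depend on $s_{<j}$.

Next,

$$(\tilde g_j^2+\tilde v_j)\,\tilde E\phi=E_\theta(\phi Z_j^2)-\tilde E(\phi\tilde f_j^2)-2\tilde g_j\,\tilde E(\phi\tilde f_j).$$

The last product lies in $\mathcal H$, because its factors are represented by functions of the independent blocks $S_{\ge j}$ and $S_{<j}$. The same argument now shows that $\tilde g_j^2+\tilde v_j$ does not depend on $\theta_{<j}$. Thus $b_1$ and $b_2$ depend only on $\theta_{>j}$.

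**Step 4: later nodes, when a noise is not Gaussian.** Fix $l>j$ and all blocks other than $\theta_l$. The law of $\tilde f_j$ is then fixed. Let $\chi$ be its characteristic function and $\sigma_0^2$ its variance. By Step 2, for $t$ in a fixed neighborhood of zero on which $\chi\ne0$,

$$E_\theta e^{\mathrm itf_j}=\chi(t)\exp(\mathrm itb_1-t^2b_2/2).\tag{7}$$

The formulas of Step 2 extend $b_1$ and $b_2$ analytically to all $\theta_l\in\mathbb R\times(0,\infty)$, and (7) extends with them. As $\theta_l\to(s,0)$, they converge to the continuous functions

$$\beta_1(s)=E(f_j\mid S_l=s)-E\tilde f_j,\qquad\beta_2(s)=\operatorname{var}(f_j\mid S_l=s)-\sigma_0^2.$$

Taking this limit in (7) gives $E(e^{\mathrm itf_j}\mid S_l=s)$. Averaging over $S_l$ and cancelling $\chi$, we obtain, for small $t$,

$$E\exp\{\mathrm it\beta_1(S_l)-t^2\beta_2(S_l)/2\}=\exp(\mathrm itb_1-t^2b_2/2).$$

Let $\zeta$ be an independent standard normal variable. A normal law is determined by its characteristic function near zero, so

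$$\beta_1(S_l)+\{\beta_2(S_l)+\sigma_0^2\}^{1/2}\zeta\sim N(b_1,b_2+\sigma_0^2).$$

Comparing moment generating functions gives, for all real $t$,

$$E\exp\{t\beta_1(S_l)+t^2\beta_2(S_l)/2\}=\exp(tb_1+t^2b_2/2).$$

Let $t\to\infty$. Since $S_l$ has a positive density, $\beta_2(s)\le b_2(\theta_l)$ for all $s$ and $\theta_l$. Letting $\theta_l\to(s',0)$ gives $\beta_2(s)\le\beta_2(s')$ for all $s,s'$. Hence $\beta_2$ is constant. It follows that $\beta_1(S_l)$ is normal, possibly degenerate, for every $\theta_l$, and that

$$b_1=E\beta_1(S_l),\qquad b_2=\beta_2+\operatorname{var}\beta_1(S_l).$$

If $\beta_1$ is constant, then $b_1$ and $b_2$ do not depend on $\theta_l$. Suppose it is not. By Assumption 1(i), $\beta_1$ is locally Lipschitz, so $\beta_1'(s)$ exists and is nonzero at some $s$. The normal variables $\{\beta_1(s+\sigma\xi_l)-\beta_1(s)\}/\sigma$ converge to $\beta_1'(s)\xi_l$ as $\sigma\to0$. So $\xi_l$ is Gaussian.

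In this case $b_2>\beta_2$, while $b_2\to\beta_2$ as $v_l\to0$. The analytic function $b_2$ is therefore not identically zero on $\mathcal B$. By Step 2, $\xi_j$ is also Gaussian. Thus dependence on $\theta_l$ is possible only if both noises are Gaussian.

**Step 5: later nodes, when both noises are Gaussian.** For any node $i$ with Gaussian $\xi_i$, the operator $\mathcal L_i=\partial_{v_i}-\frac12\partial_{g_i}^2$ annihilates $K_\theta$, and hence $P_\theta$. By Lemma 1 for the second model, it annihilates $\tilde K_{\Psi(\theta)}$, and so every moment of $\tilde S$.

Let $\mu$ and $\mu'$ be moments of two different coordinates of $\tilde S$. By independence, $\mu\mu'$ is also a moment, so

$$0=\mathcal L_i(\mu\mu')=-\partial_{g_i}\mu\;\partial_{g_i}\mu'.$$

If a product of analytic functions vanishes on $\mathcal B$, one factor vanishes identically. Therefore at most one block of $\tilde\theta$ depends on $g_i$. Since $\mathcal L_i\mu=0$, the other blocks do not depend on $v_i$ either. So $\theta_i$ affects at most one block.

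By Step 2, the block affected by $\theta_j$ is $\tilde\theta_j$. If $\theta_l$ affected $\tilde\theta_j$ as well, then $\Psi$ would have rank at most two in the four coordinates $(\theta_j,\theta_l)$. This contradicts Lemma 4.

Hence $b_1$ and $b_2$ are constant. Absorbing $b_1$ into $\tilde f_j$ and setting $e_j=b_2$ proves (5).

**Step 6: extension from the box.** Return to the original models, normalized as in (5). By analyticity, $P_{g,v}=\tilde P_{g,v+e}$ on the convex set where $v$ and $v+e$ have positive entries.

Fix $x\in\mathcal X$, and suppose that $\tilde\theta_l(x)=\theta_l(x)+(0,e_l)$ for $l<j$. On $\mathcal B$,

$$(E_\theta Z_j,\operatorname{var}_\theta Z_j)=(E\tilde f_j,\operatorname{var}\tilde f_j)+(g_j,v_j+e_j),$$

where the law of $\tilde f_j$ is computed at the blocks $\theta_l+(0,e_l)$, $l<j$. Both sides are analytic on the convex set $\{\theta\in\Theta:v_l+e_l>0\text{ for }l<j\}$, which contains $\theta(x)$. So the identity holds at $\theta(x)$. Comparison with $P_{\theta(x)}=\tilde P_{\tilde\theta(x)}$ gives $\tilde\theta_j(x)=\theta_j(x)+(0,e_j)$. Induction on $j$ completes the proof. ∎

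### S1.4 Proof of Proposition 3

Given $U$, the maps $z\mapsto z-f(z,U)$ and $z\mapsto z-f(\bar z,U)$ translate each coordinate by a function of earlier coordinates. They are bijections that preserve Lebesgue measure. Hence

$$p_{g,v}(z)=E\,K_{g,v}\{z-f(z,U)\},\tag{8}$$

which is continuous in $z$. Likewise, the density of $h(Y^a)$ is

$$E\,K_{g,v}\{z-f(\bar z,U)\}=E\,K_{g+\bar z-z,\,v}\{\bar z-f(\bar z,U)\}.$$

By (8), this equals (2). ∎

### S1.5 Proof of Theorem 1

The normalizations in Proposition 2 do not change $Y^a$. That proposition gives $\tilde h=h$, $\tilde g=g$ and $p_{g',v(x)}=\tilde p_{g',\tilde v(x)}$ for all $g'\in\mathbb R^p$ and $x\in\mathcal X$. By (2), the single-world distributions agree. The converse is the case $A=\emptyset$.

For $A=\{1,\dots,p\}\setminus\{j\}$, the law of $h_j(Y_j^a)$ given $X=x$ is the convolution of the laws of $f_j(h(a),U)$ and $S_j$. The characteristic function of $S_j$ is analytic, so its zeros are isolated and this convolution can be cancelled. Thus $(i,j)\in\mathcal E^\circ$ exactly when the identified law of $Y_j^a$ depends on $a_i$. ∎

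### S1.6 Proof of Proposition 1

It suffices to take $p=2$ and add isolated nodes. In each example, the three coordinates of $\theta$ that are not fixed vary freely.

(a) Let $Y_1=g_1+\xi_1$ and $Y_2=U+g_2+\sqrt{v_2}\,\xi_2$, with $U$ standard normal. For any $b\in\mathbb R$, put $\epsilon^2=1/(1+b^2)$ and consider

$$Y_1=\tilde U_1+g_1+\epsilon\xi_1,\qquad Y_2=bY_1+\tilde U_2+(g_2-bg_1)+\sqrt{v_2}\,\xi_2.$$

Take $\tilde U$ centered normal with variances $1-\epsilon^2$ and $1+b^2$ and covariance $-b$. This covariance matrix is positive semidefinite. Both models give $Y\mid X\sim N\{g,\operatorname{diag}(1,1+v_2)\}$, but their causal effects are $0$ and $b$.

(b) Let $g_1=0$, and let $f_1=U$ be uniform on $[-3,3]$. Put $f_2=\pm\chi(y_1)\omega(y_1-U)$. Here $\chi$ is Lipschitz, supported in $[-2,2]$, with $\chi(0)=1$. The function $\omega$ is odd, Lipschitz, supported in $[-1,1]$ and positive on $(0,1)$.

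In (8), for $|y_1|\le2$, reflect $U$ about $y_1$ on the set $|U-y_1|\le1$. This preserves both the uniform measure and the normal factor for $Y_1$, and reverses the sign of $f_2$. So the two models generate the same data. Under $\mathrm{do}(Y_1=0)$, however, the covariance of $Y_1^0$ and $Y_2^0$ given $X$ is $\mp E\{U\omega(U)\}\ne0$. ∎

## S2 Proofs for Section 4

### S2.1 Proof of Proposition 4

Label the nodes in a causal order. Let $\Lambda_{\gamma\alpha}=\partial_g^\alpha E_\theta Y^\gamma$ for $1\le|\alpha|,|\gamma|\le4$.

The moment $E_\theta Y^\gamma$ is a polynomial in $g_p$ of degree at most $\gamma_p$. Its coefficient of $g_p^{\gamma_p}$ is $E_\theta\prod_{j<p}Y_j^{\gamma_j}$. By induction, $\Lambda_{\gamma\gamma}=\gamma!$, and $\Lambda_{\gamma\alpha}=0$ if $\alpha_l>\gamma_l$ at the last index $l$ where they differ. Thus $\Lambda$ is triangular and invertible.

Identify a polynomial in $t\in\mathbb R^p$ with its vector of coefficients. Define

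$$\pi_u(t)=\sum_j\{(\partial_ug_j)t_j+\tfrac12(\partial_uv_j)t_j^2\},\qquad\mathcal T=\operatorname{span}\{t_j,t_j^2:j\le p\}.$$

The heat equations $\partial_{v_j}K_\theta=\frac12\partial^2_{g_j}K_\theta$ and the chain rule give

$$\partial_um=\Lambda\pi_u,\qquad\partial_u^2m\in\Lambda(\pi_u^2+\mathcal T).\tag{9}$$

If $\theta$ is affine, then $\partial_u^2m=\Lambda\pi_u^2$.

The first identity in (9) proves the claim about ranks. When the rank is $2p$, the first derivatives of $m$ span $\Lambda\mathcal T$. The criterion is then equivalent to $\pi_u^2\in\mathcal T$. The quartic terms force $\partial_uv=0$, and the mixed terms force $(\partial_ug_i)(\partial_ug_j)=0$ for $i\ne j$. These conditions are also sufficient. ∎

### S2.2 Proof of Theorem 2

All bounds below are uniform over $\mathcal M$.

**Step 1: the regressions.** Let $r(x)=E\{\kappa(Y_A)\phi(Y)\mid X=x\}$ and $d=\lceil\log^2n\rceil$. Since $\theta$ is affine and $|Y_j|\le C_0+|S_j|$, both $m$ and $r$ have bounded holomorphic extensions to a fixed complex neighborhood of the cube. Truncating their Chebyshev series at degree $d$ in each coordinate gives an error $O(e^{-cd})$ in the $C^2$ norm.

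For such polynomials, the Nikolskii and Markov inequalities give

$$\|P\|_\infty\le Cd^q\|P\|_{L^2},\qquad\|P\|_{C^2}\le Cd^{q+4}\|P\|_{L^2}.$$

In a basis that is orthonormal for the law of $X$, the empirical Gram matrix therefore differs from the identity by $O(d^{3q}/n)$ in expected squared Frobenius norm. The responses have bounded conditional variances, so the least-squares error in $L^2$ is $O_p\{(d^q/n)^{1/2}+e^{-cd}\}$. Hence

$$\|\hat m-m\|_{C^2}+\|\hat r-r\|_{C^2}=O_p(\epsilon_n),\qquad\epsilon_n=n^{-1/2}(\log n)^C.$$

**Step 2: the directions.** By (9), a zero of $G$ satisfies $\pi_{w_j}=\frac12\pi_{u_j}^2$. So $\pi_{u_j}=c_jt_{l(j)}$ for some number $c_j$ and node $l(j)$.

The condition $\det\Gamma=1$ makes $l$ a permutation. The condition $\Gamma_{jj}=1$ implies that $l(j)$ does not come after $j$ in the causal order. As in Shimizu et al. (2006), $l$ must be the identity. Then $c_j=1$. Since $J$ is invertible, $G$ has a unique zero $(u^*,w^*)$, given by $\pi_{u_j^*}=t_j$ and $\pi_{w_j^*}=t_j^2/2$.

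A vector $(\dot u,\dot w)$ in the kernel of the derivative of $G$ at this zero satisfies $\pi_{\dot w_j}=t_j\pi_{\dot u_j}$. This forces $\pi_{\dot u_j}$ to be a multiple of $t_j$. The constraint on $\Gamma_{jj}$ makes that multiple zero. So the derivative is injective.

The map $G$ depends on the model only through $(J,\Lambda)$. These pairs lie in a compact set on which $J$ is invertible and $\Lambda$ has the triangular form of Section S2.1 for some order. The two preceding paragraphs use only these properties. By compactness,

$$|G(u,w)|\ge c\,|(u,w)-(u^*,w^*)|$$

throughout the constraint set, which contains $(u^*,w^*)$. Since $|G(\hat u,\hat w)|\le2\sup|\hat G-G|$, we obtain $|\hat w-w^*|=O_p(\epsilon_n)$.

**Step 3: the baseline variances.** The observations used for $\hat v_j$ have $|X|=O_p(n^{-1/(2q)})$. Their noises are independent standard normals, with maximum absolute value $\sqrt{\log n}+O_p(1)$. Since $f_j$ and $g_j$ are bounded,

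$$\Delta_j:=v_j(0)-\hat v_j=O_p\{(\log n)^{-1/2}\}.$$

**Step 4: extrapolation.** Define $R$ in the same way as $\hat R$, using $r$ and $w^*$ but keeping $\hat v$. By the choice of $\delta$, all evaluation points lie in the cube with probability tending to one. Steps 1 and 2 give $\|\hat R-R\|=O_p(\epsilon_n)$ uniformly on the grid.

At the point where $R(\tau)$ evaluates $r$, only the variances in $A$ differ from their values at $X=0$. They equal $(\hat v_j+\Delta_j\tau_j)/\tau_j$.

Let $E^*$ denote expectation in the randomized experiment that defines $\psi$, with $Y_A$ set to its assigned value. For $j\in A$, put $D_j=Y_j-g_j(0)-f_j(Y,U)$. These variables are bounded under $E^*$. By (8),

$$R(\tau)=E^*\bigg[\phi(Y)\prod_{j\in A}\Big(1+\frac{\Delta_j\tau_j}{\hat v_j}\Big)^{-1/2}\exp\Big\{-\frac{\tau_jD_j^2}{2(\hat v_j+\Delta_j\tau_j)}\Big\}\bigg].$$

This formula extends $R$ to $\tau=0$, with $R(0)=\psi$.

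Let $\varrho=(\log n)^{1/4}$. By Step 3, with probability tending to one, $|\Delta_j|\varrho\le\hat v_j/2$ and $\hat v_j\ge1/(2C_0)$ for all $j$. On this event, $R$ is holomorphic on the polydisc of radius $\varrho$ and bounded there by $Ce^{C\varrho}$. By Cauchy's estimate, its Taylor polynomial of degree $N$ in each coordinate has error on $[0,1]^A$ at most

$$Ce^{C\varrho}\varrho^{-N}\le Ce^{C\varrho}/n=o(\epsilon_n).$$

Interpolation reproduces this polynomial exactly. In one coordinate, the absolute values of the Lagrange weights at zero sum to at most

$$\sum_{l=0}^N\frac{(N/\delta)^N}{l!\,(N-l)!}\le(2e/\delta)^N.$$

Therefore $\|\hat\psi-\psi\|=O_p\{(2e/\delta)^{Np}\epsilon_n\}=O_p(n^{-1/2}e^{C\ell_n})$. ∎

### S2.3 Proof of Corollary 1

In the experiment for node $j$, the coordinates of $Y_{-j}$ are independent. So $Y_i$ is independent of $Y_{-i}$ exactly when the law of $Y_j^a$ does not depend on $a_i$ within the cube. Here we have used continuity in $a$. By Section S1.5 and the hypothesis, this holds exactly when $(i,j)\notin\mathcal E^\circ$.

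The population norm that defines $\hat{\mathcal E}$ is thus positive for effective edges and zero for all other pairs. By Theorem 2, it is estimated with error $o_p(n^{-1/4})$. ∎

### S2.4 Proof of Theorem 3

We use Le Cam's two-point method. Let $N$ now be the least even integer with $N!\ge\sqrt n$. Then $N=O(\ell_n)$ and $N!\le N^2\sqrt n$. Put $c_N=(4\cdot5^{N+1}N!)^{-1}$ and

$$\omega(r)=c_Ne^{r^2/2}\frac{d^N}{dr^N}(1-r^2)^{N+1}\quad(|r|\le1),$$

with $\omega=0$ elsewhere. This function is Lipschitz. Cauchy's estimate on circles of radius one gives $|\omega|\le1/2$.

Let $k_0$ be the standard normal density. Integrating by parts $N$ times gives, for $|x|\le1$,

$$I(x):=\int\omega(r)k_0(r-x)\,dr=c_Nk_0(x)x^N\int_{-1}^1e^{rx}(1-r^2)^{N+1}dr=O(c_N).\tag{10}$$

The $N$th derivative of $e^{r^2/2}$ is everywhere at least its value at zero, which is $(N-1)!!\ge\sqrt{(N-1)!}$. The same integration by parts therefore gives

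$$\int\omega\ge\frac{2c_N\sqrt{(N-1)!}}{N+2}\ge n^{-1/4}e^{-C\ell_n}.\tag{11}$$

Let $\chi$ be Lipschitz with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define $f_\pm(y,U_1,U_2)$ as the $U_2$-quantile of the density $(1+bz)/2$ on $[-1,1]$, where $b=\pm\chi(y)\omega(y-U_1)$. Both functions are bounded by one and Lipschitz in $y$.

Write $q_l(y)=\frac12\int_{-1}^1z^lk_0(y-z)\,dz$ for $l=0,1$. The two conditional densities of $Y$ are

$$p_1(y_1\mid x)\,q_0(y_2)\ \pm\ \tfrac16\chi(y_1)I(x)q_1(y_2),$$

where $p_1$ is the density of $Y_1$ given $X$. We have $|q_1|\le q_0$, and $p_1$ is bounded below when $|y_1|\le2$ and $|x|\le1$.

By (10), each model has $\chi^2$-divergence $O(c_N^2)=o(1/n)$ from the model with conditional density $p_1q_0$. The total variation distance between the two laws of the sample therefore tends to zero.

On the other hand, the two targets are

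$$\psi_\pm=\frac12\pm\frac16\Big(\int\omega\Big)\int_0^\infty q_1(y)\,dy,$$

and the last integral is a positive constant. By (11), they differ by at least $2n^{-1/4}e^{-C\ell_n}$ after enlarging $C$. Every estimator therefore errs by at least half this amount, with probability at least $1/2-o(1)$, under one of the two models. ∎
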